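# A Short Proof of the Action Bound for Partially Known, Partially Observable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Amir (2006) bounded the number of actions an agent needs to reach a goal in a STRIPS domain with unknown effects, when every fluent is observed once in every $k$ steps. We prove their bound by a direct pigeonhole argument: each unsuccessful plan receives a label, and no label occurs twice. The proof uses no normal forms, no model counting, and no earlier results. It also gives a smaller bound and extends to unknown preconditions. As in the original proof, beliefs are updated exactly and the parameter that counts effects refers to effects the agent considers possible. A counterexample shows that the theorem is false if either convention is dropped.

## 1 Introduction

An agent that sees only part of the world can be wrong about its actions without discovering which action it is wrong about. Suppose it sees that a lamp is off, presses two switches in another room, and returns expecting light. If the lamp is still off, the first switch may do nothing, or the second may have undone it. Even so, the agent now knows what this sequence does to an unlit lamp, and it need never mispredict that again.

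Chang and Amir (2006) study an agent that repeatedly executes a shortest plan that might work, given what it has seen. Their main result (their Theorem 4.2) is that it reaches the goal within

$$O\big(r|\mathcal A|2^m3^q+\max(r,2k)\,|\mathcal P|(3|\mathcal A|)^k\big) \tag{1.1}$$

actions. Here $\mathcal A$ and $\mathcal P$ are the sets of actions and fluents, $r$ bounds the distance to the goal, $m$ bounds the size of a precondition, and $q$ bounds the number of effects on the fluents of one precondition.

Their proof follows the agent's whole belief formula. It first shows that each unsuccessful plan reduces the number of models. For runs without action failures, it puts the formula in the fluent-factored form of Amir (2005), factors the model count, extracts a newly learned clause, and counts the possible clauses. It handles failures through a quotient of the set of models. Finally, it deletes the failed steps from a run in order to combine the two estimates.

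This paper follows only the single hypothesis behind each plan. If an action fails, we record what that hypothesis says about effects on the action's precondition. If the plan finishes but misses the goal, we record a mispredicted sequence of at most $k$ actions, as with the lamp. Later hypotheses explain the past, so neither record can recur. Both counts apply directly to the actual run. The complete proof is Subsection 8.1, and it gives

$$r\big(|\mathcal A|3^q+3|\mathcal P|(|\mathcal A|+1)^k\big)$$

in place of (1.1).

Sections 2 and 3 recall the problem and the algorithm. Section 4 states the bounds, and Section 5 explains why the two conventions in the abstract are needed. Earlier work is discussed in Section 6, and the proofs are in the Appendix.

## 2 Problem Definition

A problem consists of the following.

- A finite nonempty set $\mathcal P$ of Boolean *fluents*, and a set $\mathcal S$ of *states*, which are assignments to $\mathcal P$.
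- A finite nonempty set $\mathcal A$ of *actions*. Each action $a$ has a known precondition, whose fluents form the set $\mathsf{pre}(a)$.
- A *goal* formula $G$ over $\mathcal P$.
- An *initial belief* $\phi^{(0)}$, which is an arbitrary set of *hypotheses* $h=(s,e)$. Here $s$ is an initial state and $e:\mathcal A\times\mathcal P\to\{0,1,\circ\}$ is an *effect table*.

Under $e$, a successful action $a$ sets $f$ to $e(a,f)$, or leaves $f$ unchanged if $e(a,f)=\circ$. Thus actions are deterministic and their effects are unconditional. We write $e_f(b,w)$ for the value of $f$ obtained by starting from the value $b$ and applying the effects of the action sequence $w$.

The actual world is a pair $h^*=(s^*,e^*)$. At step $t=1,2,\dots$ the agent attempts an action $a_t$. The action succeeds if its precondition holds. Otherwise it fails and the state is unchanged. The agent learns which of these occurred, and receives a formula $o_t$ that is true in the resulting state. "Time $t$" means just after step $t$. A fluent $f$ is *observed* at time $t$ if $o_t$ entails $f$ or $\neg f$.

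### 2.1 Representing Beliefs by Histories

Fix a run. For a hypothesis $h=(s,e)$, let $h_t$ be the assignment obtained from $s$ by applying, according to $e$, the effects of those actions among $a_1,\dots,a_t$ that actually succeeded.

**Definition 2.1.** A hypothesis $h\in\phi^{(0)}$ is *consistent at time $t$* if, for every step $u\le t$:

1. $h_{u-1}$ satisfies the precondition of $a_u$ exactly when $a_u$ succeeded;
2. $h_u$ satisfies $o_u$.

The belief at time $t$ consists of the pairs $(h_t,e)$ for which $h$ is consistent at time $t$. This is the exact learning and filtering (SLAF) operation of Chang and Amir's Definition 3.2, with its recursion written out. It is the update used in their proof of (1.1).

## 3 Planning and Execution Algorithm

The algorithm is due to Chang and Amir. We call each iteration a *round*.

> **Algorithm 1.** Repeat the following, where $t$ is the current time.
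>
> 1. Choose a hypothesis $h=(s,e)$ consistent at time $t$, and a nonempty plan that is executable from $h_t$ under $e$ and ends in $G$. Make the plan as short as possible over all such choices. Stop if there is none.
> 2. Attempt the actions in order. If an action fails, end the round. If it succeeds and the observation entails $G$, return *Success*.

We call $h$ the *witness* of the round. A round is *lost* if it does not return *Success*. The remaining assumptions are also theirs.

**Condition 3.1.**

1. The actual world $h^*$ belongs to $\phi^{(0)}$.
2. The fluents of $G$ are observed whenever a plan's execution ends.
3. In the actual world, $G$ can be reached from every reachable state.

## 4 Correctness and Complexity

### 4.1 Actions with Known Preconditions

Let $r$ be the maximum, over states, of the length of a shortest plan to $G$ in the actual world. Let $\mathsf{eff}(a)$ be the set of fluents that $a$ may affect, that is, those $f$ with $e(a,f)\ne\circ$ for some hypothesis in $\phi^{(0)}$. Put

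$$m=\max_a|\mathsf{pre}(a)|,\qquad q=\max_a\sum_{a'\in\mathcal A}|\mathsf{pre}(a)\cap\mathsf{eff}(a')|.$$

**Theorem 4.1.** *Assume Condition 3.1, and that each fluent is observed at least once in every $k$ consecutive steps. However ties are broken, Algorithm 1 runs for at most*

$$B=|\mathcal A|3^q+3|\mathcal P|(|\mathcal A|+1)^k$$

*rounds. It reaches a goal state within $rB$ actions, and stops in a goal state within $(r+1)B$ actions.*

*Proof.* The proof is in Subsection 8.1. □

Since $|\mathcal A|+1\le3|\mathcal A|$, the theorem implies (1.1). The two terms of $B$ count the labels for the two ways of losing a round.

### 4.2 Actions with Unknown Preconditions

Now let each hypothesis also specify the preconditions, which are used in Definition 2.1 and in planning. Let $\mathsf{pre}(a)$ contain the fluents that occur in the precondition of $a$ under some hypothesis, and define $m$ and $q$ accordingly.

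**Theorem 4.2.** *With unknown preconditions, Theorem 4.1 holds with*

$$B=|\mathcal A|2^m3^q+3|\mathcal P|(|\mathcal A|+1)^k.$$

*Proof.* One label changes, as described in Subsection 8.2. □

With these parameters, this implies the bound $O(r|\mathcal A|4^m3^q+\max(r,2k)|\mathcal P|(5|\mathcal A|)^k)$ that Chang and Amir state without proof as their Theorem 4.3.

## 5 Scope of the Bound

The original statement can be read more broadly than its proof allows in two respects. Nothing in this section is needed to prove Theorem 4.1.

### 5.1 Possible and Actual Effects

Chang and Amir define $\mathsf{eff}(a)$ without distinguishing possible from actual effects. Their Lemma 8.2 needs possible effects. It requires that worlds which agree on a precondition's fluents, and on the counted effects, continue to agree after any action. For this, the count must include every effect on those fluents that the belief allows.

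Let $q^*$ be defined like $q$, but from the actual table $e^*$ alone. No proof can replace $q$ by $q^*$ in (1.1).

**Proposition 5.1.** *There are problems satisfying the assumptions of Theorem 4.1, with $k=18$ and $n$ arbitrarily large, on which Algorithm 1 takes $\Omega(n^{19})$ actions however ties are broken. For these problems, (1.1) with $q^*$ in place of $q$ is $O(n^{18}\log^2n)$.*

*Proof.* Subsection 8.3 constructs the problems. □

A bound that depends only on actual effects does hold, in a different form.

**Proposition 5.2.** *Theorem 4.1 also holds with*

$$B=\big(2^{\min(m,q^*)}+3|\mathcal P|\big)(|\mathcal A|+1)^k.$$

*Proof.* Subsection 8.4 gives the required label. □

In particular, (1.1) is valid even with $q^*$ whenever $2^{\min(m,q^*)}=O(|\mathcal P|)$. For fixed $m$ and $k$, the number of actions is polynomial in $r$, $|\mathcal P|$ and $|\mathcal A|$, with no prior knowledge of the effects.

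### 5.2 Exact and Approximate Filtering

Chang and Amir analyze exact SLAF, but their pseudocode calls a filter, PRE-STRIPS-SLAF, that can lose information. Our bounds apply to any filter on runs where it is exact. Some such restriction is necessary: Remark 8.1 shows that the approximate filter can make the agent loop forever.

## 6 Related Work

The closest work is Chang and Amir (2006), which contains the only earlier proof of (1.1) that we know. We keep its division of plans into two kinds. Our label for action failures is a reduced form of the equivalence classes in its Lemma 8.2. The idea that observations $k$ steps apart produce only a limited number of constraints underlies its Lemma 8.1 and the compactness results of Amir (2005) and Amir and Chang (2008). Our contribution is to read a label directly from the witness and the history, so that the belief formula never has to be analyzed.

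Acting on a hypothesis until it is refuted is a standard method. Sunehag and Hutter (2012) bound the errors of an optimistic agent in terms of the number of candidate deterministic environments. Brafman and Shani (2012) eliminate candidate initial states by replanning. They also test beliefs against the history, as do Hoffmann and Brafman (2005). Wen and Van Roy (2013) bound the number of suboptimal episodes in deterministic systems by the eluder dimension, which counts queries not settled by earlier ones. Our labels are an elementary count of this kind.

Mistake bounds (Littlestone 1988) have been developed for action models by Walsh and Littman (2008) and by Mehta, Tadepalli, and Fern (2011). The example in Proposition 5.1 adapts the classical combination lock (Moore 1956).

## 7 Conclusion

The action bound rests on two facts: each witness explains the history before it, and the effects on a fluent do not depend on other fluents. These suffice to give distinct labels to lost rounds. The argument bounds executed actions only. It makes no claim about the cost of finding plans or storing beliefs.

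## 8 Appendix

### 8.1 Proof of Theorem 4.1

We label each lost round that begins at time $k$ or later, and show that no label is repeated. Let $h=(s,e)$ be the witness of such a round. Let $h'=(s',e')$ be the witness of any later round. Then $h$ is consistent at time $k$, and $h'$ is consistent throughout the round being labeled.

**Case 1: an action $a$ fails, at step $t$.** The label is $a$ together with the restriction of $e$ to $\mathcal A\times\mathsf{pre}(a)$. For a given $a$, all but at most $q$ entries of this restriction equal $\circ$ in every hypothesis. So there are at most $|\mathcal A|3^q$ such labels.

Suppose the later round has the same label. Each $f\in\mathsf{pre}(a)$ is observed at some time $u\le k$, when $h$ and $h'$ agree on it. They have the same effects on $f$, so they also agree on it at time $t-1\ge k$. The plan was executable under $h$, so $h_{t-1}$ satisfies the precondition of $a$. Hence so does $h'_{t-1}$. Since $a$ failed, this contradicts the consistency of $h'$.

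**Case 2: every action of the plan succeeds.** At the end of the plan $h$ predicts $G$, while the observed goal fluents falsify $G$. So $h$ is wrong about an observed fluent. Let $t>k$ be the first time this happens, and let $f$ be such a fluent. It was also observed at some time $u$ with $t-k\le u<t$, and $h$ was right about its value $b$ then. Let $w$ be the sequence of successful actions in steps $u+1,\dots,t$. The label is $(f,b,w)$. As $w$ has length at most $k$, there are at most $2|\mathcal P|(|\mathcal A|+1)^k$ such labels.

The witness $h$ is right about $f$ at time $u$ and wrong at time $t$, whereas $h'$ is right at both times. Therefore

$$e_f(b,w)\ne e^*_f(b,w)=e'_f(b,w).$$

The inequality holds for the witness of every round labeled $(f,b,w)$. The equality therefore shows that the later round does not have this label.

**Counting.** At most $k$ rounds begin before time $k$, and at most one round is not lost. Since $k+1\le|\mathcal P|(|\mathcal A|+1)^k$, there are at most $B$ rounds in all.

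The actual world is always consistent. Hence, outside $G$, step 1 always finds a plan, of length at most $r$. So the algorithm can stop only in $G$, and it first reaches $G$ within $rB$ actions. A round that begins inside $G$ takes at most $r+1$ actions: either some action is applicable and can be followed by a shortest plan back to $G$, or the first attempt fails. This gives the total $(r+1)B$. □

### 8.2 Proof of Theorem 4.2

In Case 1, add to the label the values of $h_{t-1}$ on $\mathsf{pre}(a)$. This multiplies the number of labels by at most $2^m$.

Suppose a later round, with witness $h'$ and failing step $t'$, has the same label. On $\mathsf{pre}(a)$ we have $h'_{t-1}=h_{t-1}$ as before, and $h_{t-1}=h'_{t'-1}$ by the added part of the label. Under $h'$ the action $a$ is applicable at time $t'-1$, and hence at time $t-1$. This contradicts consistency. The rest of the proof is unchanged. □

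### 8.3 Proof of Proposition 5.1

Let $n\ge16$ be a power of two, let $\mu=4\log_2n$, and write $[j]=\{1,\dots,j\}$. The fluents are *pins* $x_1,\dots,x_\mu,y_1,\dots,y_{15}$, *phases* $p_1,p_2,p_3$, and the goal $g$. Exactly one phase holds in each state. Initially $p_3$ is the only true fluent.

There is one hypothesis for each *code* $(X,K)$, where $X\subseteq[\mu]$ and $K$ is a 15-element subset of $[n]$. Its actions are given below. To "move" is to delete the phase in the precondition and add the new one.

| Action | Precondition | Effects |
|---|---|---|
| $\mathsf{set}_i$, $i\in[\mu]$ | $p_1$ | add $x_i$ |
| $\mathsf{close}$ | $p_1$ | move to $p_2$ |
| $\mathsf{key}_v$, $v\in[n]$ | $p_2$ | add $y_j$ if $v$ is the $j$th smallest element of $K$; none if $v\notin K$ |
| $\mathsf{turn}$ | $p_2$ | move to $p_3$; add every $x_i$ with $i\notin X$ |
| $\mathsf{open}$ | $p_3$ and all pins | add $g$ |
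| $\mathsf{reset}$ | $p_3$ | move to $p_1$; delete all pins and $g$ |

For each fixed code these effects are unconditional. The actual code has $X=[\mu]$. All fluents are observed after $\mathsf{reset}$, $\mathsf{set}_i$ and $\mathsf{close}$. After other actions, only $g$ is observed.

Initially, and after each failure of $\mathsf{open}$, only $\mathsf{reset}$ is applicable under any consistent hypothesis. Up to order within the two groups, the shortest plan for $(X,K)$ is then

$$\mathsf{reset},\quad(\mathsf{set}_i)_{i\in X},\quad\mathsf{close},\quad(\mathsf{key}_v)_{v\in K},\quad\mathsf{turn},\quad\mathsf{open}.$$

By induction, every round executes such a plan, for a consistent code with $|X|$ minimum. Full observations are at most 18 steps apart, the longest gap being from $\mathsf{close}$ to the next $\mathsf{reset}$. The goal is reachable from every state in at most $\mu+21$ steps. So the assumptions of Theorem 4.1 hold with $k=18$.

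All codes predict the same outcomes for this plan before $\mathsf{open}$. A code $(X',K')$ predicts that $\mathsf{open}$ succeeds exactly when $X'\subseteq X$ and $K'=K$. If $X\ne[\mu]$, the plan therefore fails. By the minimality of $|X|$, it eliminates no consistent code except $(X,K)$. Thus every code with $X\ne[\mu]$ costs one round before the goal is reached, for a total of

$$(2^\mu-1)\binom n{15}=\Omega(n^{19}).$$

On the other hand, $|\mathcal A|=O(n)$, both $|\mathcal P|$ and $r$ are $O(\log n)$, and $m=\mu+16$. Each fluent is actually affected by exactly two actions, so $q^*=2m$. Since $18^4<2^{17}$, we have $2^m3^{q^*}=18^m=O(n^{17})$. Substitution in (1.1) gives $O(n^{18}\log^2n)$. □

**Remark 8.1.** PRE-STRIPS-SLAF records a failure by adding the negated precondition as a new conjunct. It updates the conjuncts separately for successful actions and observations. Run it on the problem above, with the initial belief as one conjunct, and allow each separate update to be exact.

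While $\mathsf{open}$ keeps failing, the initial conjunct retains every code, since all codes explain the successful actions and the observed fluents. A new failure conjunct, taken alone, says nothing about effects: it admits the actual state together with any code's table. After the next $\mathsf{reset}$, the state of that pair coincides with the state predicted by the code. From then on the conjunct excludes no code.

At each planning step, therefore, only the latest failure excludes anything. Some code $(\emptyset,K)$ is always available, so the agent always chooses a code of this form and never reaches the goal. Knowing the initial state does not prevent this, because the failure conjunct is updated without that knowledge.

### 8.4 Proof of Proposition 5.2

Again consider lost rounds that begin at time $k$ or later. The argument of Case 2 in Subsection 8.1 applies whenever the witness is wrong about an observed fluent by the end of its round. Use that label for all such rounds.

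Every remaining round ends with the failure of an action $a$ at some step $t$, and its witness is right about all fluents observed through time $t$. Let $w$ list the successful actions in steps $t-k+1,\dots,t$, so that $|w|\le k-1$. For $f\in\mathsf{pre}(a)$, let $\beta_f$ be its last observed value in those steps. Label the round $(a,\beta,w)$.

Any hypothesis $h=(s,e)$ that is right about these observations satisfies

$$h_{t-1}(f)=h_t(f)=e_f(\beta_f,w)\qquad\text{for all }f\in\mathsf{pre}(a).$$

The first equality holds because step $t$ failed. For the second, if some action of $w$ affects $f$ under $e$, then both sides equal the value assigned by the last such action. Otherwise $f$ is constant under $h$ throughout these steps, and both sides equal $\beta_f$.

Consequently the values $e_f(\beta_f,w)$ satisfy the precondition of $a$ when $e$ is the table of this round's witness, and violate it when $e$ is the table of any later witness. So the label cannot recur.

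For a given $a$, at most $\min(m,q^*)$ fluents of $\mathsf{pre}(a)$ ever change in the actual world. Hence there are at most $|\mathcal A|\,2^{\min(m,q^*)}(|\mathcal A|+1)^{k-1}$ such labels. The counting step of Subsection 8.1 completes the proof. □
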